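# Only two exponential families are safe for Bayesian causal discovery with equal error variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear acyclic structural equation model whose errors are independent with equal variances, a Gaussian working model selects the true graph whatever the error distributions are. We ask which other working models have this property at the population level, and answer the question for exponential families. Up to a linear term in the log-density there are exactly two: the Gaussian family and the symmetric quartic family proportional to $\exp(-ax^4-\mu x^2)$. Every other family either prefers a wrong graph for some nearly Gaussian errors, or cannot distinguish causal orders when the errors are Gaussian. We prove that the quartic posterior is consistent for all finite-variance errors except the symmetric two-point law. For identically distributed errors, it discards every graph that omits a true edge at an exponential rate at least that of the Gaussian posterior. When the kurtosis is below three, the rate against reversing an edge of weight $\beta$ improves from order $\beta^4$ to at least order $\beta^2$.

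## 1 Introduction

The directed acyclic graph (DAG) of a linear structural equation model (SEM) is identifiable from observational data when the errors have a common variance (Peters and Bühlmann, 2014; Loh and Bühlmann, 2014). A Bayesian analysis needs a likelihood, which this assumption does not supply, so a working model must be chosen. Chang et al. (2024) proved selection consistency of a Gaussian working model for sub-Gaussian errors. Chaudhuri, Ni and Bhattacharya (2025) showed that, for a fixed number of variables, no condition beyond equal variances is needed. In this sense the Gaussian working model is *safe*. We ask whether it is the only one.

The question matters because the Gaussian likelihood ignores the shape of the errors, which also carries information about direction. The closest guarantees for other likelihoods use knowledge of that shape. The Laplace working model of Chaudhuri, Bhattacharya, Sarkar and Ni (2025) is justified for Gaussian scale mixtures, and the method of Shah et al. (2026) takes the error density as known.

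Related questions have been studied outside DAG selection. Gouriéroux et al. (1984) characterised the pseudo-likelihoods that consistently estimate a conditional mean and variance, and Holly et al. (2011) used quartic densities for the first four moments. In independent component analysis (ICA), no fixed nonlinearity separates all sources (Mathis and Douglas, 2002), while fourth cumulants give valid contrasts (Comon, 1994). Erdogmus et al. (2004) fitted maximum entropy densities in ICA, and Samworth and Yuan (2012) showed that a misspecified log-concave model preserves the unmixing matrix. These ICA methods cannot separate Gaussian sources, whereas a safe working model must orient edges even when every error is Gaussian.

Theorem 1 classifies the safe exponential families and finds exactly one alternative to the Gaussian. Theorem 2 shows that the error shapes must be allowed to differ between nodes. Theorem 3 proves posterior consistency for the alternative, and Theorem 4 quantifies its gain over the Gaussian posterior.

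**Notations.** Let $\Gamma^p$ be the set of DAGs on $[p]=\{1,\dots,p\}$. For $\gamma\in\Gamma^p$, $\mathrm{pa}^\gamma(j)$ is the parent set of $j$ and $|\gamma|$ is the number of edges. Inclusion of DAGs means inclusion of edge sets. A causal order places parents before children. We write $h$ for differential entropy, $\mathrm{KL}$ for Kullback–Leibler divergence, and $\mathcal P_2$ for the polynomials of degree at most two. The positive constants $c,C$ may change from line to line, and $0\cdot\infty=0$.

## 2 Structural causal model

The data $D_n$ are $n$ independent copies of $X\in\mathbb R^p$, where
$$X_j=X_{\mathrm{pa}^*(j)}^{\mathsf T}\beta_j^*+\epsilon_j,\qquad j\in[p].\tag{1}$$
Here $\mathrm{pa}^*$ refers to the true DAG $\gamma^*$, the entries of $\beta^*_j$ are non-zero, and the errors are independent with mean zero and variance $\sigma^2\in(0,\infty)$. The kurtosis $\kappa_j=\mathsf E\epsilon_j^4/\sigma^4$ may be infinite. It exceeds one unless $\epsilon_j$ is uniform on $\{-\sigma,\sigma\}$.

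A DAG $\gamma$ with coefficients $b=(b_j)$ has residuals $e_j=X_j-X_{\mathrm{pa}^\gamma(j)}^{\mathsf T}b_j$. We use the following known fact (Loh and Bühlmann, 2014; Chaudhuri, Ni and Bhattacharya, 2025, Theorem 1):
$$r^\gamma:=\min_b\sum_j\mathsf Ee_j^2\ \ge\ p\sigma^2,\quad\text{with equality if and only if }\gamma\supseteq\gamma^*.\tag{2}$$

Let $\mathcal F$ be a finite-dimensional linear space of continuous functions on $\mathbb R$ of at most polynomial growth. We assume that it contains the constants and, since the sign of a variable is arbitrary, that it is closed under $\rho(x)\mapsto\rho(-x)$. Its *exponential family* $\mathcal Q$ consists of the probability densities $e^{-\rho}$, $\rho\in\mathcal F$, that have finite variance. We assume that $\mathcal Q$ is non-empty. After discarding unused directions, $\mathcal F$ is spanned by $1$ and $\{\log q:q\in\mathcal Q\}$.

The working model for $\gamma$ and its risk are
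$$e_j\overset{\rm ind}{\sim}q_j\in\mathcal Q,\quad \mathrm{var}(q_1)=\dots=\mathrm{var}(q_p)=\theta,\qquad s^\gamma:=\inf_{b,\theta,q}\sum_j\mathsf E\{-\log q_j(e_j)\}.\tag{3}$$
Write $s^*=s^{\gamma^*}$. We call $\mathcal Q$ **safe** if the analogue of (2),
$$s^\gamma\ge s^*,\quad\text{with equality if and only if }\gamma\supseteq\gamma^*,\tag{4}$$
holds for every $p$ and every model (1) whose errors have densities and moments of all orders.

**Example 1.** The space $\mathrm{span}\{1,x^2\}$ gives the Gaussian working model. Its risk is $s^\gamma=(p/2)\log(2\pi e\,r^\gamma/p)$, so it is safe by (2). The space $\mathrm{span}\{1,|x|,x^2\}$ gives a family containing both the Gaussian and the Laplace densities. The space $\mathrm{span}\{1,x,x^2,x^3,x^4\}$ adds skewness and kurtosis to the Gaussian. Neither enlargement is safe.

**Theorem 1.** *The family $\mathcal Q$ is safe if and only if $\mathcal F$ is*
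$$\mathrm{span}\{1,x^2\}\qquad\text{or}\qquad\mathrm{span}\{1,x^2,x^4\},$$
*or one of these with $x$ adjoined. For these families, (4) holds in every model (1) with $\min_j\kappa_j>1$. Every other family fails in at least one of the following ways.*

*(a) For every $\eta>0$, some two-node model has $s^\gamma<s^*$ for some $\gamma$, although its errors share a density that is within a factor $1\pm\eta$ of a normal density. This happens whenever $\mathcal F$ contains a non-polynomial function.*

*(b) In every model with Gaussian errors, $s^\gamma=s^*$ for every complete DAG $\gamma$.*

The proof is in Appendix A. Reversing a weak edge changes the risk by a term involving the Ornstein–Uhlenbeck operator $\sigma^2\,d^2/dx^2-x\,d/dx$. If (a) fails, then $\mathcal F+\mathcal P_2$ must be invariant under this operator for every $\sigma$, which forces it to be spanned by monomials. A cubic or sextic term then allows a working density to hide variance in a remote bump of negligible mass, and this gives (b). Only the symmetric quartic remains.

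Model (3) gives each node its own shape. If the nodes must share a shape, non-Gaussian densities are harmful in any family, parametric or not.

**Theorem 2.** *Let $\mathcal Q$ be an arbitrary set of densities, and replace the variance constraint in (3) by $q_1=\dots=q_p$. Suppose that $\mathcal Q$ contains a bounded non-Gaussian density with mean zero and finite variance, whose logarithm is continuous and of at most polynomial growth. Then $s^\gamma<s^*$ for some $p$, some model (1) and some $\gamma$.*

The proof is in Appendix B. The result covers a common Student $t$ law with fixed or estimated degrees of freedom, and a common nonparametric normal mixture.

## 3 Proposed method

For $\theta>0$ and $a\ge0$, let
$$q_{\theta,a}(x)=\exp\{-ax^4-\mu(\theta,a)x^2-\psi(\theta,a)\},$$
where $\mu$ and $\psi$ are determined by requiring total mass one and variance $\theta$. Thus $q_{\theta,0}$ is the $\mathrm N(0,\theta)$ density. The *quartic working model* is (3) with $q_j=q_{\theta,a_j}$.

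Given $\gamma$, we assign to $(b,\theta,a_1,\dots,a_p)$ any fixed proper prior with a continuous positive density on $\mathbb R^{|\gamma|}\times(0,\infty)\times[0,\infty)^p$. Let $m(D_n\mid\gamma)$ be the marginal likelihood. We have no closed form for it, but it depends on the data only through the second and fourth sample moments.

The model is safe because it treats the true errors as if they came from the working family. Let $\tilde q_j=q_{\sigma^2,\tilde a_j}$ have kurtosis $\min(\kappa_j,3)$. Let $\tilde X$ be generated by (1) with independent errors $\tilde\epsilon_j\sim\tilde q_j$. Define $\Delta^\gamma$ as the infimum of $\mathrm{KL}(\text{law of }\tilde X\,\|\,Q)$ over the laws $Q$ in the quartic working model for $\gamma$.

**Lemma 1.** *Suppose that $\min_j\kappa_j>1$. Then the densities $\tilde q_j$ exist. In the quartic working model, $s^\gamma=s^*=\sum_jh(\tilde q_j)$ if $\gamma\supseteq\gamma^*$, and $s^\gamma-s^*\ge\Delta^\gamma>0$ otherwise.*

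The proof is in Appendix A.1.

## 4 Consistent DAG selection

Given a DAG prior $\pi$, the posterior is $\pi(\gamma\mid D_n)\propto m(D_n\mid\gamma)\pi(\gamma)$.

**Theorem 3.** *Consider the quartic working model, and any model (1) with $\kappa_j\in(1,\infty]$ for all $j$. For every $\gamma\not\supseteq\gamma^*$,*
$$\frac{m(D_n\mid\gamma)}{m(D_n\mid\gamma^*)}\le\exp\{-n(\Delta^\gamma-o_p(1))\}.\tag{5}$$
*Moreover, the following hold.*

*(i) If $\pi(\gamma)\propto\exp(-\sqrt n\,|\gamma|)$, then $1-\pi(\gamma^*\mid D_n)\le\exp\{-(1-o_p(1))\sqrt n\}$.*

*(ii) If the errors have finite sixth moments, then $1-\pi(\gamma^*\mid D_n)=O_p(n^{-1/2})$ for every fixed positive $\pi$.*

The proof is in Appendix C. Part (i) needs neither densities nor moments beyond the second. Its prior is a milder form of the complexity prior of Chaudhuri, Bhattacharya, Sarkar and Ni (2025).

For the Gaussian working model, the exponent corresponding to (5) is exactly
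$$\Delta^\gamma_{\rm G}=\frac p2\log\frac{r^\gamma}{p\sigma^2}$$
(Chaudhuri, Ni and Bhattacharya, 2025, proof of Theorem 2). We now compare the two. Let $\beta_{\min}$ be the smallest absolute edge weight of $\gamma^*$.

**Theorem 4.** *Suppose that the errors have a common kurtosis $\kappa\in(1,\infty]$. Then $\Delta^\gamma\ge\Delta_{\rm G}^\gamma$ for every $\gamma$. If $\kappa<3$ and some causal order of $\gamma$ is not a causal order of $\gamma^*$, then also*
$$\Delta^\gamma\ge\min\{J\beta_{\min}^2/2,\ 1/8\},$$
*where $J=\mathrm{KL}(\tilde q_1\,\|\,\mathrm N(0,\sigma^2))>0$ depends only on $\kappa$.*

The proof is in Appendix D. The second bound does not depend on $p$ or on the larger edge weights.

## 5 Worked example

Let $X_1=\epsilon_1$ and $X_2=\beta X_1+\epsilon_2$, with $|\beta|\le1$ and uniform errors of unit variance. Let $\gamma$ be the reversed edge. Then $r^\gamma=(1+\beta^2)+(1+\beta^2)^{-1}$, so $\Delta_{\rm G}^\gamma\le\beta^4/2$.

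Here $\kappa=1.8$. The entropy $h(\tilde q_1)$ is at most the cross-entropy against the density proportional to $\exp(-x^4/7.2)$. Hence
$$J\ge\tfrac12\log(2\pi e)-\tfrac14-\tfrac14\log7.2-\log\!\int e^{-x^4}dx>0.08,$$
and $\Delta^\gamma\ge0.04\beta^2$. The quartic exponent is therefore at least $8$ times the Gaussian one at $\beta=0.1$, and at least $32$ times at $\beta=0.05$.

## 6 Discussion

Under equal error variances, an exponential family can safely model light tails, but it cannot safely model heavy tails or add a cubic skewness term. Enlarging a safe working model can destroy its guarantee, even though the enlarged model fits the data better.

The results have three limits. Safety is a property of the population risk: in case (b) of Theorem 1 the gap between causal orders vanishes, and we do not claim that the posterior is then inconsistent. Theorem 4 is proved only for a common kurtosis, and Theorem 3 only for fixed $p$. Finally, non-exponential families with node-specific shapes are covered by neither Theorem 1 nor Theorem 2, and their classification is open.

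## A Proof of Theorem 1

Let $B$ and $B^*$ be the coefficient matrices of $b$ and $\beta^*$. Then $e=M\epsilon$, where $M=(I-B)(I-B^*)^{-1}$ and $\det M=1$. The rows of $M$ satisfy $\|M_j\|\ge c(1+\|b_j\|)$.

### A.1 Sufficiency, and proof of Lemma 1

The kurtosis of the density proportional to $\exp(-x^4-\mu x^2)$ is continuous in $\mu$. After rescaling, the moments of this density tend to those of a normal law as $\mu\to\infty$, and to those of the uniform law on $\{-1,1\}$ as $\mu\to-\infty$. Every kurtosis in $(1,3)$ is therefore attained, so $\tilde q_j$ exists. We treat the four spaces together. If $x^4\notin\mathcal F$, take $\tilde q_j=\mathrm N(0,\sigma^2)$ instead.

Let $\mathcal N$ be the set of $\rho(x)=ax^4+\mu x^2+\lambda x+\psi$ with $\int e^{-\rho}=1$, so that $a\ge0$. Let $\|\rho\|$ be the sum of the absolute values of the coefficients. For $\rho_j=-\log q_j$, put
$$S=\sum_j\mathsf E\rho_j(M_j^{\mathsf T}\epsilon),\qquad\tilde S=\sum_j\mathsf E\rho_j(M_j^{\mathsf T}\tilde\epsilon).$$
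The variables $v^{\mathsf T}\epsilon$ and $v^{\mathsf T}\tilde\epsilon$ have the same first two moments. By independence,
$$\mathsf E(v^{\mathsf T}\epsilon)^4=\sigma^4\Big\{3\|v\|^4+\sum_k(\kappa_k-3)v_k^4\Big\},\tag{6}$$
and the same formula holds for $\tilde\epsilon$ with its own kurtoses. Since $a\ge0$, it follows that
$$S\ \ge\ \tilde S=\sum_jh(\tilde q_j)+\mathrm{KL}\Big(M\tilde\epsilon\,\Big\|\,\bigotimes_jq_j\Big).\tag{7}$$
If $\gamma\supseteq\gamma^*$, take $M=I$ and $q_j=\tilde q_j$. For each $j$, either the fourth moments of $\epsilon_j$ and $\tilde\epsilon_j$ agree or $\tilde a_j=0$. Thus $S=\sum_jh(\tilde q_j)$ at this point, and (7) gives $s^\gamma=s^*=\sum_jh(\tilde q_j)$.

We next show that $\tilde S$ attains its infimum for every $\gamma$. By Fatou's lemma, the limit of a convergent sequence in $\mathcal N$ has $a>0$ or $a=0<\mu$. In both cases the sequence is eventually bounded below by $cx^2-C$. Hence $\mathcal N$ is closed, and the moments of $e^{-\rho}$ are continuous on it.

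For unit vectors $u$, the densities of $u^{\mathsf T}\tilde\epsilon$ are positive and bounded by a common constant $K$. The negative part of $\rho$ is at most $e^{-\rho}$. For $\rho\in\mathcal N$ we therefore have
$$\mathsf E\rho(u^{\mathsf T}\tilde\epsilon)\ge\mathsf E|\rho(u^{\mathsf T}\tilde\epsilon)|-2K\ge c\|\rho\|-2K,$$
where $c$ is uniform in $u$ by compactness. Apply this to $\rho^v(x):=\rho(\|v\|x)-\log\|v\|$, which lies in $\mathcal N$, to obtain
$$\tilde S\ge\sum_j\big\{\log\|M_j\|+c\|\rho_j^{M_j}\|-2K\big\}.\tag{8}$$
So the continuous function $\tilde S$ has compact sublevel sets in $(b,\rho_1,\dots,\rho_p)$, and its infimum is attained.

Suppose that the minimum equals $s^*$. By (7), $M\tilde\epsilon$ then has law $\bigotimes_jq_j$, so $\sigma^2MM^{\mathsf T}=\theta I$. Since $\det M=1$, we get $MM^{\mathsf T}=I$. Thus $r^\gamma\le p\sigma^2$, and (2) gives $\gamma\supseteq\gamma^*$. This proves (4) and Lemma 1.

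For later use, note that when $\gamma\supseteq\gamma^*$ the matrix $M$ is unit triangular in a causal order of $\gamma$. The minimiser of $\tilde S$ is then unique: $M=I$ and $q_j=\tilde q_j$. ∎

### A.2 A two-node test

Fix $\sigma$. Let $\varphi$ be the $\mathrm N(0,\sigma^2)$ density, and let $\langle f,g\rangle=\int fg\varphi$, with norm $\|\cdot\|_\varphi$. Put
$$\mathcal Lf=\sigma^2f''-xf',\qquad\mathcal T=\{f\in C_c^\infty:f\perp\mathcal P_2\}.$$
For $f\in\mathcal T$ and small $|t|$, $P_t=\varphi(1+tf)$ is a density with mean zero and variance $\sigma^2$. Part (i) of the next lemma is a weak form of the stability calculation in ICA (Amari et al., 1997).

**Lemma 2.** *Let $\rho$ be continuous and of at most polynomial growth.*

*(i) If $\epsilon_1,\epsilon_2$ are independent with density $P_t$, then, as $\beta\to0$,*
$$\mathsf E\rho(\epsilon_2+\beta\epsilon_1)+\mathsf E\rho((1-\beta^2)\epsilon_1-\beta\epsilon_2)=2\!\int\!\rho P_t+\beta^2t\langle\mathcal Lf,\rho\rangle+o(\beta^2).\tag{9}$$

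*(ii) If $\langle\mathcal Lf,\rho\rangle=0$ for all $f\in\mathcal T$, then $\rho\in\mathcal P_2$.*

*Proof.* (i) Write $P=P_t$ and
$$G(s,u)=\mathsf E\rho(s\epsilon_1+u\epsilon_2)=\iint\rho(x)\,s^{-1}P\Big(\frac{x-uy}s\Big)P(y)\,dx\,dy.$$
All derivatives of $P$ have Gaussian decay, so $G$ is smooth near $(1,0)$. At that point $G_u=0$, $G_{uu}=\sigma^2\int\rho P''$ and $G_s=-\int\rho\,(xP)'$. Hence
$$G(1,\beta)+G(1-\beta^2,-\beta)=2G(1,0)+\beta^2\int\rho\,\{\sigma^2P''+(xP)'\}+o(\beta^2).$$
Finally, $\sigma^2P''+(xP)'=t\varphi\mathcal Lf$.

(ii) The functional $f\mapsto\langle\mathcal Lf,\rho\rangle$ on $C_c^\infty$ vanishes whenever $f\perp\mathcal P_2$. It therefore equals $\langle f,w\rangle$ for some $w\in\mathcal P_2$. Smooth cut-offs extend this identity to polynomial $f$. The Hermite polynomials for $\varphi$ satisfy $\mathcal LH_k=-kH_k$, so $\langle H_k,\rho\rangle=0$ for all $k\ge3$. They form an orthogonal basis of $L^2(\varphi)$, so $\rho\in\mathcal P_2$. ∎

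The two arguments of $\rho$ in (9) are the residuals of the DAG $\{2\to1\}$ with coefficient $\beta$, when the truth is $\{1\to2\}$ with coefficient $\beta$.

**Lemma 3.** *Fix $p\ge2$ and the error laws. Let $s_0$ be the risk of the empty DAG when it is true. Suppose that $\{2\to1\}$ has risk below $s_0$ when the truth is $\{1\to2\}$ with some coefficient. Then $s^\gamma<s^*$ for some $\gamma$ in one of these two models.*

*Proof.* The risk $s_1$ of $\{1\to2\}$ is the same in both models, as one sees by translating its coefficient. If $s_1<s_0$, this DAG beats the truth in the first model. Otherwise $\{2\to1\}$ beats the truth in the second. ∎

### A.3 Necessity

Assume that (a) fails for some $\eta>0$. We show that either $\mathcal F$ is one of the four listed spaces or (b) holds.

**Step 1: the best fit to $P_t$.** Let
$$\mathcal R=\Big\{\rho\in\mathcal F:\int e^{-\rho}\le1,\ \int x^2e^{-\rho}<\infty\Big\}.$$
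Its elements are the functions $-\log q$, $q\in\mathcal Q$, plus non-negative constants. It is convex by Hölder's inequality. On its closure $\bar{\mathcal R}$ we still have $\int e^{-\rho}\le1$, by Fatou's lemma.

Fix $f\in\mathcal T$, and take $|t|$ so small that $\varphi/2\le P_t\le2\varphi$. As in A.1,
$$\tfrac12\int|\rho|\varphi\le\int\rho P_t+4\sup\varphi,\qquad\rho\in\bar{\mathcal R}.$$
So $\int\rho P_t$ has a minimiser $\rho_t\in\bar{\mathcal R}$, and these minimisers are bounded uniformly in $t$.

The minimiser is unique. Indeed, suppose that $g_m,g_m'\in\mathcal R$ converge to distinct minimisers. Then
$$\int e^{-(g_m+g_m')/2}\le1-\tfrac12\int\big(e^{-g_m/2}-e^{-g_m'/2}\big)^2,$$
and the right side is eventually at most $e^{-\delta}$ for some $\delta>0$, by Fatou's lemma. Thus $(g_m+g'_m)/2-\delta\in\mathcal R$, which contradicts minimality. Uniqueness and boundedness imply that $\rho_t\to\rho_0$ as $t\to0$.

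For two errors with density $P_t$, we have $s_0=2\int\rho_tP_t$. If $t\langle\mathcal Lf,\rho_t\rangle<0$, then for some $\beta\neq0$ the left side of (9) is below $s_0$ at $\rho=\rho_t$. By continuity the same holds for some $\rho=-\log q$ with $q\in\mathcal Q$. Using $q$ at both nodes and applying Lemma 3 gives a model as in (a). Consequently,
$$t\langle\mathcal Lf,\rho_t\rangle\ge0\quad\text{for every }\sigma,\text{ every }f\in\mathcal T\text{ and all small }|t|.\tag{10}$$

**Step 2: $\mathcal Q$ contains the centred normal densities.** Let $t\to0$ from both sides in (10). This gives $\langle\mathcal Lf,\rho_0\rangle=0$ for every $f\in\mathcal T$, so $\rho_0\in\mathcal P_2$ by Lemma 2. Moreover, $\rho_0$ is even, by uniqueness and reflection invariance, and it is not constant. Hence $x^2\in\mathcal F$. Gibbs' inequality and uniqueness now give $\rho_0=-\log\varphi$.

**Step 3: $\mathcal G:=\mathcal F+\mathcal P_2$ is invariant under $\mathcal L$.** Take $q\in\mathcal Q$, and choose $w\in\mathcal F\cap\mathcal P_2$ such that $u:=\log q+w$ is orthogonal to $\mathcal F\cap\mathcal P_2$. Let
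$$\mathcal A=\{f\in\mathcal T:\langle f,v\rangle=\langle u,v\rangle\text{ for all }v\in\mathcal F\}.$$
The conditions imposed on $\mathcal F$ and on $\mathcal P_2$ agree on their intersection. Every linear functional on $\mathcal G$ has the form $\langle f,\cdot\rangle$ with $f\in C_c^\infty$. So $\mathcal A$ is a non-empty affine space, with directions $\{\xi\in C_c^\infty:\xi\perp\mathcal G\}$.

Fix $f\in\mathcal A$ and write $\rho_t=\rho_0-tu_t$ for $t>0$. We claim that $u_t\to u$. We argue directly, because the normal density may lie on the boundary of $\mathcal Q$.

Let $\chi(z)=e^z-1-z\ge0$. Since $e^{tu}\le(1+q)e^{tw}$ for $t\in[0,1]$, we have $\langle e^{tu},1+x^2\rangle<\infty$ on some interval $[0,t_0]$. There, $t^{-2}\chi(tu)\le u^2/2+t_0^{-2}e^{t_0u}$. As $\langle u,1\rangle=0$, dominated convergence gives
$$\log\langle e^{tu},1\rangle=\tfrac12t^2\|u\|_\varphi^2+o(t^2).$$
Comparing $\rho_t$ with $\rho_0-tu+\log\langle e^{tu},1\rangle\in\mathcal R$, and using $f\in\mathcal A$, we obtain
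$$t\langle u_t,1\rangle+t^2\langle u,u_t\rangle\ge\tfrac12t^2\|u\|_\varphi^2+o(t^2).\tag{11}$$
On the other hand, $\int e^{-\rho_t}\le1$ gives
$$t\langle u_t,1\rangle\le-\langle\chi(tu_t),1\rangle\le-\tfrac12(1-o(1))\,t^2\|u_t\|_\varphi^2.\tag{12}$$
For the last inequality, restrict the integral to $[-A,A]$, where $tu_t=\rho_0-\rho_t$ tends to zero uniformly. Then let $A\to\infty$, noting that $\int_{-A}^Av^2\varphi\to1$ uniformly on the unit sphere of the finite-dimensional space $\mathcal F$.

Together, (11) and (12) give $\|u_t-u\|_\varphi^2\le o(1)(1+\|u_t\|_\varphi^2)$, which proves the claim.

Since $\langle\mathcal Lf,\rho_0\rangle=0$, (10) says that $\langle\mathcal Lf,u_t\rangle\le0$. Hence $\langle\mathcal Lf,u\rangle\le0$ for every $f\in\mathcal A$. A linear functional that is bounded above on an affine space is constant on it. So $\langle\mathcal L\xi,u\rangle=0$ whenever $\xi\perp\mathcal G$, and there is $g\in\mathcal G$ such that
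$$\langle\mathcal L\xi,u\rangle=\langle\xi,g\rangle\quad\text{for all }\xi\in C_c^\infty.$$
As $\mathcal L$ is symmetric for $\langle\cdot,\cdot\rangle$, this means that $\mathcal Lu=g$ in the sense of distributions. Also $\mathcal L\mathcal P_2\subseteq\mathcal P_2$, and $\mathcal G$ is spanned by $\mathcal P_2$ and the functions $u$. Therefore $\mathcal L\mathcal G\subseteq\mathcal G$.

**Step 4: $\mathcal G$ is spanned by monomials.** Step 3 holds for every $\sigma$, so $\mathcal G$ is invariant under both $D=d^2/dx^2$ and $T=x\,d/dx$. These operators satisfy $D^kT-TD^k=2kD^k$. Taking traces on $\mathcal G$ gives $\operatorname{tr}D^k=0$ for all $k\ge1$. Thus $D$ is nilpotent on $\mathcal G$, and $\mathcal G$ consists of polynomials. This proves the last sentence of (a).

Invariance under $T$ shows that $\mathcal G$ is spanned by monomials. Invariance under $D$ shows that $x^k\in\mathcal G$ implies $x^{k-2}\in\mathcal G$ for $k\ge2$. The largest degree $d$ is even, since every polynomial log-density has even degree. As $\mathcal G=\mathcal F+\mathrm{span}\{x\}$, reflection invariance puts every even monomial of $\mathcal G$ in $\mathcal F$.

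If $d\le4$ and $x^3\notin\mathcal G$, then $\mathcal F$ is one of the four listed spaces. Otherwise $\mathcal F$ contains
$$x^2,\qquad x^{k+2}+\lambda x,\qquad x^{2k+2},$$
either with $k=2$ and $\lambda=0$, if $d\ge6$, or with $k=1$ and some $\lambda$, if $d=4$. It remains to prove (b) in these cases.

**Step 5: hiding variance.** The idea goes back to Bahadur and Savage (1956); for maximum entropy densities see Junk (2000). We claim that, for $\theta>v>0$ and $Y\sim\mathrm N(0,v)$,
$$\inf\{\mathsf E[-\log q(Y)]:q\in\mathcal Q,\ \mathrm{var}(q)=\theta\}=h(Y).\tag{13}$$
For $t\in[0,1]$, let
$$g_{R,t}(x)=\frac1{2v}\Big[x^2+t\big\{R^{-2k}x^{2k+2}-3R^{-k}(x^{k+2}+\lambda x)\big\}\Big],\qquad Z_{R,t}=\int e^{-g_{R,t}}.$$
Then $q_{R,t}=e^{-g_{R,t}}/Z_{R,t}$ lies in $\mathcal Q$. Both $Z_{R,t}$ and $\mathrm{var}(q_{R,t})$ are continuous in $t$, because $e^{-g_{R,t}}\le e^{-g_{R,0}}+e^{-g_{R,1}}$. As $R\to\infty$, the coefficients of $g_{R,t}$ tend to those of $x^2/(2v)$ uniformly in $t$. However, $Z_{R,1}\to\infty$, since $g_{R,1}\le-R^2/(4v)$ on $[R,R+1]$ for large $R$.

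Fix $\delta>0$. For large $R$, let $t_R$ be the first $t$ with $Z_{R,t}=(1+\delta)\sqrt{2\pi v}$. Then $q_{R,t_R}$ converges locally uniformly to $(1+\delta)^{-1}$ times the density of $Y$. A fixed mass stays near zero while a fixed mass escapes to infinity, so $\mathrm{var}(q_{R,t_R})\to\infty$.

For large $R$ there is therefore $t<t_R$ with $\mathrm{var}(q_{R,t})=\theta$. For this $t$,
$$\mathsf E[-\log q_{R,t}(Y)]\le h(Y)+\log(1+\delta)+o(1).$$
Since $\delta$ is arbitrary, this and Gibbs' inequality prove (13).

Now let the errors be Gaussian and let $\gamma$ be complete. Its least squares residuals are independent normal variables whose entropies sum to $h(X)$. Choose $\theta$ larger than all their variances. Then (13) gives $s^\gamma\le h(X)$. Every risk is at least $h(X)$ by Gibbs' inequality, and $s^*=h(X)$ by Step 2. This is (b). ∎

## B Proof of Theorem 2

Let $q$ be the density in the statement, $\sigma^2$ its variance and $\rho=-\log q$. Since $\rho\notin\mathcal P_2$, Lemma 2 provides $P=P_t$ and $\beta\ne0$ such that the left side of (9) equals $2\int\rho P-\delta$, with $\delta>0$.

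Give nodes $1$ and $2$ errors with density $P$, and add $p-2$ isolated nodes with error density $q$. Put $\bar P=q+(2/p)(P-q)$. When the truth is $\{1\to2\}$ with coefficient $\beta$, the risk of $\{2\to1\}$ is at most $p\int\rho\bar P-\delta$. When the truth is empty, Gibbs' inequality gives
$$s_0\ge p\,h(\bar P)=p\int\rho\bar P-p\,\mathrm{KL}(\bar P\,\|\,q).$$
The assumptions on $q$ make all these terms finite.

Let $\Psi(z)=z\log z-z+1$ and $\lambda=2/p$. Then
$$p\,\mathrm{KL}(\bar P\,\|\,q)=2\int q\,\lambda^{-1}\Psi\{1+\lambda(P/q-1)\}.$$
The function $\Psi$ is convex with $\Psi(1)=\Psi'(1)=0$, so the integrand decreases to zero as $\lambda\downarrow0$. At $\lambda=1$ its integral is $\mathrm{KL}(P\,\|\,q)<\infty$. Hence $p\,\mathrm{KL}(\bar P\,\|\,q)<\delta$ for large $p$. Lemma 3, whose proof applies unchanged, completes the argument. ∎

## C Proof of posterior DAG selection consistency

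Write $\omega=(\theta,a_1,\dots,a_p)$ and $\tilde\omega=(\sigma^2,\tilde a_1,\dots,\tilde a_p)$. A bar denotes a sample average. Let $L_n(b,\omega)=\sum_j\overline{\rho_j(e_j)}$, so that $m(D_n\mid\gamma)$ is the prior mean of $e^{-nL_n}$. For $\gamma\supseteq\gamma^*$, let $b^*$ be $\beta^*$ padded with zeros. The value $L_n(b^*,\omega)$ does not depend on $\gamma$.

The variance of the density proportional to $\exp(-ax^4-\mu x^2)$ is continuous in $(a,\mu)$ and decreases strictly from $\infty$ to $0$ in $\mu$. So $\mu(\theta,a)$ is well defined and continuous. For $a>0$, taking moments under $q_{\theta,a}$,
$$d\theta=-\mathrm{cov}(x^2,x^4)\,da-\mathrm{var}(x^2)\,d\mu,\qquad d\psi=-\mathsf E(x^4)\,da-\theta\,d\mu.$$
These moments are continuous up to $a=0$. Hence $\mu$ and $\psi$ are locally Lipschitz on $(0,\infty)\times[0,\infty)$.

**Lemma 4.** *For every $\gamma$ and every fixed non-empty set $\Theta$ of its parameters, $\inf_\Theta L_n\ge\inf_\Theta\tilde S-o_p(1)$.*

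*Proof.* Uniformly over unit vectors $u$, we have $\overline{(u^{\mathsf T}\epsilon)^2}=\sigma^2+o_p(1)$ and
$$\overline{(u^{\mathsf T}\epsilon)^4}\ge\mathsf E(u^{\mathsf T}\tilde\epsilon)^4-o_p(1).$$
For the second statement, apply the uniform law of large numbers to $\min\{(u^{\mathsf T}\epsilon)^4,K\}$, and denote its mean by $m_K(u)$. By (6) and Dini's theorem, $\min\{m_K(u),\mathsf E(u^{\mathsf T}\tilde\epsilon)^4\}$ tends uniformly to $\mathsf E(u^{\mathsf T}\tilde\epsilon)^4$ as $K\to\infty$.

Since every $a_j\ge0$, it follows that, uniformly over all parameters,
$$L_n\ge\tilde S-o_p(1)\sum_j\|\rho_j^{M_j}\|\ge\tilde S-o_p(1)(\tilde S+C),$$
where the last step uses (8). Take infima over $\Theta$. ∎

**Lemma 5.** *There are $\delta,c>0$ and a compact box $U$, which is a relative neighbourhood of $\tilde\omega$, with the following property. Let $\gamma\supseteq\gamma^*$, $W=X_{\mathrm{pa}^\gamma(j)}$ and $d=b_j-b_j^*$. With probability tending to one, for all $\|d\|\le\delta$ and $\omega\in U$,*
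$$\overline{\rho_j(e_j)}-\overline{\rho_j(\epsilon_j)}\ge c\|d\|^2-C\|d\|\Big(\|\overline{W\epsilon_j}\|+a_j\|\overline{W\epsilon_j^3}\|\Big).\tag{14}$$

*Proof.* Because $\gamma\supseteq\gamma^*$, the parents of $j$ in $\gamma$ are not descendants of $j$ in $\gamma^*$. So $W$ is independent of $\epsilon_j$. Drop the index $j$ and put $y=d^{\mathsf T}W$. Then
$$\rho(\epsilon-y)-\rho(\epsilon)=-y(4a\epsilon^3+2\mu\epsilon)+y^2\{\mu+a(6\epsilon^2-4\epsilon y+y^2)\}.\tag{15}$$
The factor $6\epsilon^2-4\epsilon y+y^2$ is non-negative, and it is at least $6\epsilon^2-4A\delta|\epsilon|$ when $\|W\|\le A$. The average of the last term in (15) is therefore at least a quadratic form in $d$ whose matrix converges in probability, uniformly on $U$, to
$$\mu\,\mathsf E[WW^{\mathsf T}]+a(6\sigma^2-4A\delta\,\mathsf E|\epsilon|)\,\mathsf E[WW^{\mathsf T}1\{\|W\|\le A\}].$$
At $\tilde\omega$, with $\tilde\rho=-\log\tilde q$, integration by parts gives
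$$\mu+6a\sigma^2=\tfrac12\int\tilde\rho''\tilde q=\tfrac12\int(\tilde\rho')^2\tilde q>0.$$
So the matrix is uniformly positive definite if we first choose $A$ large, and then $\delta$ and $U$ small. ∎

*Proof of Theorem 3.* For $\gamma\supseteq\gamma^*$, let $V^\gamma=\{\|b-b^*\|\le\delta\}\times U$. Put $\ell_n=\min_{\omega\in U}L_n(b^*,\omega)$. Since $\tilde a_j=0$ whenever $\kappa_j=\infty$, the law of large numbers gives $\ell_n\le L_n(b^*,\tilde\omega)=s^*+o_p(1)$.

On $V^{\gamma^*}$, the Lipschitz constant of $nL_n$ is at most
$$Cn\big(1+\overline{\|\epsilon\|^4}\big)\le Cn+C\big(n\,\overline{\|\epsilon\|^2}\big)^2=O_p(n^2).$$
Integrating over the points of $V^{\gamma^*}$ within distance $n^{-2}$ of a point attaining $\ell_n$ yields
$$m(D_n\mid\gamma^*)\ge\exp\{-n\ell_n-O_p(\log n)\}.\tag{16}$$
The minimum of $\tilde S$ for $\gamma$ is $s^*+\Delta^\gamma$. Hence Lemma 4 and (16) give (5).

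Now let $\gamma\supsetneq\gamma^*$. By A.1, $\tilde S$ has compact sublevel sets and the unique minimiser $(b^*,\tilde\omega)$, so its infimum outside $V^\gamma$ exceeds $s^*$. By Lemma 4 and (16), this region contributes an exponentially small multiple of $m(D_n\mid\gamma^*)$. It remains to bound the integral over $V^\gamma$.

(i) First suppose that $\kappa_j<\infty$. Then $W\epsilon_j^3$ has mean zero and a finite moment of order $4/3$. The Marcinkiewicz–Zygmund strong law gives $\overline{W\epsilon_j^3}=o_p(n^{-1/4})$, and the central limit theorem gives $\overline{W\epsilon_j}=O_p(n^{-1/2})$. So the right side of (14) is at least $-o_p(n^{-1/2})$, uniformly on $V^\gamma$.

Next suppose that $\kappa_j=\infty$. Choose $A$ with $\mathsf P(\|W\|\le A)>0$. On $V^\gamma$,
$$e_j^4\ge(\epsilon_j^4/8-A^4\delta^4)\,1\{\|W\|\le A\}.$$
Thus $\overline{e_j^4}\to\infty$ uniformly, while $\overline{e_j^2}=O_p(1)$. By the Lipschitz property of $\mu$ and $\psi$, replacing $a_j$ by zero lowers $\overline{\rho_j(e_j)}$ by at least
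$$a_j\big\{\overline{e_j^4}-C(1+\overline{e_j^2})\big\},$$
which is non-negative with probability tending to one. The replacement stays in $U$, because $\tilde a_j=0$. With $a_j=0$, the right side of (14) is at least $-O_p(n^{-1})$.

Summing over $j$ gives $\inf_{V^\gamma}L_n\ge\ell_n-o_p(n^{-1/2})$. By (16),
$$m(D_n\mid\gamma)/m(D_n\mid\gamma^*)\le\exp\{o_p(\sqrt n)\}.$$
The prior ratio $\pi(\gamma)/\pi(\gamma^*)$ is at most $e^{-\sqrt n}$ for a strict supergraph. For any other $\gamma\ne\gamma^*$ it is at most $e^{C\sqrt n}$, and (5) applies. Summing the posterior odds over the finite set $\Gamma^p$ proves (i).

(ii) With sixth moments, both averages on the right side of (14) are $O_p(n^{-1/2})$. Write $z=\|b-b^*\|$. By (14) and (15), for every $\gamma\supseteq\gamma^*$ and uniformly on $V^\gamma$,
$$cz^2-O_p(n^{-1/2})z\ \le\ L_n(b,\omega)-L_n(b^*,\omega)\ \le\ O_p(1)z^2+O_p(n^{-1/2})z.$$
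Let $I_n=\int_Ue^{-nL_n(b^*,\omega)}d\omega$. The prior densities are bounded above and below on these compact sets. Integrating over $b$ shows that $V^\gamma$ contributes at most $O_p(1)\,n^{-|\gamma|/2}I_n$ to $m(D_n\mid\gamma)$. Integrating over $z\le n^{-1/2}$ shows that $m(D_n\mid\gamma^*)\ge e^{-O_p(1)}n^{-|\gamma^*|/2}I_n$.

The Bayes factor of each strict supergraph against $\gamma^*$ is therefore $O_p(n^{-1/2})$. Together with (5), this proves (ii). ∎

## D Proof of Theorem 4

Rescale so that $\sigma=1$, and replace $\kappa$ by $\min(\kappa,3)$. For $z\in(1,3]$, let $H(z)$ be the entropy of the density $q_{1,a}$ with kurtosis $z$. Then $s^*=pH(\kappa)$ and $J=H(3)-H(\kappa)$. Fix any parameter of $\gamma$, and put $\tilde e_j=M_j^{\mathsf T}\tilde\epsilon$ and $w_j=\|M_j\|^2$. It suffices to bound $\tilde S-s^*$ from below.

**The first bound.** Let $q=q_{\theta,a}$, and let $\varphi_\theta$ be the $\mathrm N(0,\theta)$ density. We claim that
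$$\int e^{tx^2}q\le\int e^{tx^2}\varphi_\theta=(1-2t\theta)^{-1/2},\qquad t<1/(2\theta).\tag{17}$$
This is trivial if $a=0$. If $a>0$, then $\log(q/\varphi_\theta)$ is a concave quadratic in $y=x^2$, which is positive exactly between its two real roots. Let $l(y)$ be the affine function that agrees with $e^{ty}$ at those roots. By convexity, $\{e^{tx^2}-l(x^2)\}(q-\varphi_\theta)\le0$ everywhere. Integrating proves (17), because $q$ and $\varphi_\theta$ have the same mass and variance.

Apply the variational inequality $\mathrm{KL}(\tilde e_j\|q_j)\ge tw_j-\log\int e^{tx^2}q_j$ with $t=(\theta^{-1}-w_j^{-1})/2$. By (17),
$$\mathrm{KL}(\tilde e_j\|q_j)\ge\tfrac12\{w_j/\theta-1-\log(w_j/\theta)\}.$$
The entropy power inequality states that $e^{2h(Y+Y')}\ge e^{2h(Y)}+e^{2h(Y')}$ for independent $Y,Y'$. Since the $\tilde\epsilon_k$ are identically distributed, it gives $h(\tilde e_j)\ge H(\kappa)+\frac12\log w_j$.

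Now $\mathsf E\rho_j(\tilde e_j)=h(\tilde e_j)+\mathrm{KL}(\tilde e_j\|q_j)$. Summing over $j$ and minimising over $\theta$, we obtain
$$\tilde S-s^*\ge\frac12\sum_j\Big(\frac{w_j}\theta-1+\log\theta\Big)\ge\frac p2\log\frac{\sum_jw_j}p\ge\Delta^\gamma_{\rm G}.\tag{18}$$

**The second bound.** By Gibbs' inequality, $H(z)$ is the minimum of $az+\mu+\psi$ over the even members of $\mathcal N$. Hence $H$ is concave. By (6), the kurtosis of $\tilde e_j$ is $\kappa+(3-\kappa)\tau_j$, where
$$\tau_j=w_j^{-2}\sum_{k\ne l}M_{jk}^2M_{jl}^2\in[0,1].$$
Rescaling $\tilde e_j$ to unit variance and using concavity gives
$$\mathsf E\rho_j(\tilde e_j)\ge\tfrac12\log w_j+H\{\kappa+(3-\kappa)\tau_j\}\ge\tfrac12\log w_j+H(\kappa)+J\tau_j.$$
Hadamard's inequality and $\det M=1$ give $\sum_j\log w_j\ge0$. Therefore
$$\tilde S-s^*\ge J\sum_j\tau_j.\tag{19}$$

Take a causal order of $\gamma$ that is not one of $\gamma^*$. Let $j$ be the first node in it that is not preceded by all its true parents, and let $A$ be the set of its predecessors. The set $A$ is closed under taking true parents, so $X_A$ is a function of $\epsilon_A$.

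Among the true parents of $j$ outside $A$, let $k$ be the last in a true causal order. The edge $k\to j$ is the only directed path from $k$ to $j$ in $\gamma^*$. Indeed, any other path would enter $j$ through a later parent, which lies in $A$, and this would force $k\in A$. Hence $M_{jj}=1$ and $M_{jk}=B^*_{jk}$, so $\tau_j\ge2\beta_{\min}^2/w_j^2$.

If $w_j\le2$, then (19) gives $\tilde S-s^*\ge J\beta_{\min}^2/2$. If $w_j>2$, then
$$\sum_lw_l-p\ge\sum_l(w_l-1-\log w_l)\ge1-\log2.$$
Since $p\ge2$, (18) then gives $\tilde S-s^*\ge\log\{1+(1-\log2)/2\}>1/8$. ∎
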